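\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\B}{\mathcal{B}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Convergence Proof for Rank-Drop Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rank-Drop Frank-Wolfe method of Cheung and Li minimizes a smooth convex function over a nuclear norm ball while keeping the rank of its iterates low. Their main theorem bounds the error by $8\delta^2L/(4+N)$ after $N$ Frank-Wolfe steps. Its proof rests on two separate feasibility arguments, two theorems on rank modification, and an appeal to the classical Frank-Wolfe analysis. We give a self-contained proof in which one factorization replaces both feasibility arguments and both rank theorems. We also settle the constant, for which the classical analysis gives only the denominator $3+N$. The stated bound holds from every starting point for all $N\ge2$, and a $2\times2$ example shows that it is false for $N=0$ and $N=1$.
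\end{abstract}

\section{Introduction}

The Frank-Wolfe (FW) algorithm is a natural method for the problem
\begin{equation}
\label{prob:nn}
\min_{X\in\mathbb{R}^{m\times n}} f(X)\quad\text{s.t.}\quad \norm{X}_{NN}\le\delta,
\end{equation}
since an iteration needs only one leading singular vector pair of the gradient. Each iteration may, however, raise the rank of the iterate. The Rank-Drop Frank-Wolfe method (RDFW) of Cheung and Li \cite{cheung2017} counters this by inserting steps which lower the rank.

The main guarantee for RDFW is Theorem 4.1 of \cite{cheung2017},
\begin{equation}
\label{eq:rate}
f(X_k)-f^*\le\frac{8\delta^2L}{4+N^k_{fw}},
\end{equation}
where $N^k_{fw}$ counts the FW steps used to reach $X_k$. Most of the work behind it lies in Theorems 3.4 and 3.9 of that paper, which show that the two kinds of rank-drop step stay feasible and lower the rank.

Our goal is to prove all of this directly. A rank-drop step turns out to insert a projection into the middle of the SVD and then rescale. Its rank and feasibility can be read off from this form. A one-line induction then gives \eqref{eq:rate} for $X_0=0$ and $k\ge1$, and gives the denominator $3+N^k_{fw}$ for any $X_0$.

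For the denominator $4+N^k_{fw}$ with an arbitrary $X_0$, the classical argument invoked in \cite{cheung2017} is insufficient. We supply the missing estimate and obtain \eqref{eq:rate} whenever $N^k_{fw}\ge2$. This restriction is absent from the original statement, and we show that it is necessary.

\subsection{Notation}

We write $\norm{\cdot}_{NN}$, $\norm{\cdot}_F$ and $\norm{\cdot}_{sp}$ for the nuclear, Frobenius and spectral norms, and $\langle A,B\rangle=\tr(A^\top B)$. Recall that $\norm{A}_F\le\norm{A}_{NN}$ and $|\langle A,B\rangle|\le\norm{A}_{sp}\norm{B}_{NN}$. In a thin SVD $X=U\Sigma V^\top$, the diagonal matrix $\Sigma$ is positive definite of order $r=\rank(X)$.

Let $\B$ be the feasible set of \eqref{prob:nn}, with $\delta>0$. Throughout, $f$ is convex on $\B$ and $\nabla f$ is $L$-Lipschitz on $\B$ in the Frobenius norm. (Convexity and the choice of norm are implicit in \cite{cheung2017}.) Thus, for $X,Y\in\B$,
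\begin{equation}
\label{eq:smooth}
0\le f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\le\frac L2\norm{Y-X}_F^2 .
\end{equation}
Finally, $X^*$ is a solution of \eqref{prob:nn}, $f^*=f(X^*)$, and $h(X)=f(X)-f^*$.

\section{The Frank-Wolfe Algorithm and Its Variants}

An \emph{FW step} \cite{frank1956} from $X\in\B$ chooses any
\[
S\in\argmin_{Y\in\B}\,\langle\nabla f(X),Y\rangle
\]
and moves to a minimizer $X_+$ of $f$ on the segment $[X,S]$. By the choice of $S$ and convexity,
$\langle\nabla f(X),S-X\rangle\le\langle\nabla f(X),X^*-X\rangle\le-h(X)$.
Applying \eqref{eq:smooth} at $Y=X+\gamma(S-X)$ therefore gives, for every $\gamma\in[0,1]$,
\begin{equation}
\label{eq:classical}
h(X_+)\le(1-\gamma)h(X)+\frac{L\gamma^2}{2}\norm{S-X}_F^2\le(1-\gamma)h(X)+2\delta^2L\gamma^2 .
\end{equation}
This is the classical estimate; see \cite{jaggi2013}. It leads to the bound $8\delta^2L/(3+N)$ after $N\ge1$ steps, recorded in \cite[(6)]{freund2015}. After two steps, the best it yields is $\frac32\delta^2L$, whereas \eqref{eq:rate} asks for $\frac43\delta^2L$.

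\subsection{Away, In-Face and Drop Steps}

Away steps, analyzed in \cite{guelat1986}, reduce the weight of one component of the iterate. In \cite{freund2015}, they are extended to steps within the minimal face of $\B$ containing the iterate. In \cite{garber2025}, drop steps of the form $(X-\lambda vv^\top)/(1-\lambda)$ are used on the positive semidefinite matrices of trace one. We write the steps of \cite{cheung2017} in this same rescaled form.

\section{Rank-Drop Steps}

\subsection{The Rank-Drop Framework}

Let $X\in\B$ be nonzero, with thin SVD $U\Sigma V^\top$. For unit vectors $s,t\in\mathbb{R}^r$ with $s^\top\Sigma^{-1}t>0$, put
\begin{equation}
\label{def:Z}
\alpha=(s^\top\Sigma^{-1}t)^{-1},\qquad Z=\alpha\,Ust^\top V^\top ,
\end{equation}
so that $\norm{Z}_{NN}=\alpha$. Every rank-drop matrix $Xxy^\top X/(y^\top Xx)$ of \cite{cheung2017} has this form: take for $s$ and $t$ suitably signed unit multiples of $\Sigma V^\top x$ and $\Sigma U^\top y$. When $\alpha<\delta$, the \emph{rank-drop candidate} is
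\begin{equation}
\label{def:candidate}
\tilde X=X+\tau^*(X-\delta\,Ust^\top V^\top),\qquad \tau^*=\frac{\alpha}{\delta-\alpha}.
\end{equation}

\subsection{The Interior and Exterior Cases}

We call the pair $(s,t)$ \emph{admissible} if $0<\alpha<\delta$ and
\[
2\alpha\le\delta-\norm{X}_{NN}\quad\text{(interior case)}
\qquad\text{or}\qquad
s=t\quad\text{(exterior case)}.
\]
Algorithm 3 of \cite{cheung2017} selects such a pair. Its interior acceptance test is the first condition. Its exterior branch sets $t=s$, with step size $(\delta s^\top\Sigma^{-1}s-1)^{-1}=\tau^*$. In that branch $\alpha\le\norm{X}_{sp}$, so $\alpha<\delta$ unless $X$ is a rank-one boundary point, where the step is undefined.

Theorem \ref{thm:drop} below treats both cases, regardless of how the pair is selected.\footnote{All proofs are given in full in Appendix \ref{app}.}

\begin{theorem}
\label{thm:drop}
If $(s,t)$ is admissible for $X\in\B$, then $\tilde X\in\B$ and $\rank(\tilde X)=\rank(X)-1$.
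\end{theorem}

Since $\B$ is convex, every shorter step $\tau\in[0,\tau^*]$ is feasible too. Hence Theorem \ref{thm:drop} contains Theorems 3.4 and 3.9 of \cite{cheung2017}.

\subsubsection*{Comparison with Earlier Proofs}

In \cite{cheung2017}, the interior case is proved by taking a second SVD, expanding the iterate in atoms, and following each weight along the step. The exterior case uses the rank reduction theorem of Egerv\'ary \cite{egervary1960} and a semidefiniteness theorem of Chu, Funderlic and Golub \cite{chu1998}. We keep the triangle inequality and the trace computation from those proofs, and replace the rest by the identity
\[
\tilde X=\frac{\delta}{\delta-\alpha}\,U\Sigma^{1/2}P\,\Sigma^{1/2}V^\top ,
\]
where $P$ projects onto a hyperplane, orthogonally when $s=t$. The underlying link between Wedderburn--Egerv\'ary rank reduction and projections is classical; see \cite{kedzierski2024} for a recent treatment. The semidefinite case also appears as Lemma 2 of \cite{garber2025}.

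\subsection{Step Selection}

Algorithm \ref{alg:rdfw} states RDFW with the selection rule left free, so that our results cover the rule of \cite{cheung2017} and any inexact version of it that returns admissible pairs. Where no candidate is defined, an FW step is taken.

\begin{algorithm}[ht]
\caption{Rank-Drop Frank-Wolfe (\textbf{RDFW}), after \cite{cheung2017}}
\label{alg:rdfw}
\begin{algorithmic}
\STATE Choose $X_0\in\B$.
\FOR{$k=0,1,\dots$}
\STATE If $X_k$ came from an FW step and has an admissible pair, select one and form $\tilde X$ by \eqref{def:candidate}.
\IF{$\tilde X$ was formed in this iteration and $f(\tilde X)\le f(X_k)$}
\STATE $X_{k+1}\gets\tilde X$
\ELSE
\STATE Obtain $X_{k+1}$ by an FW step from $X_k$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We can now state the main theorem.

\begin{theorem}
\label{thm:main}
The iterates of Algorithm \ref{alg:rdfw} are feasible, each accepted rank-drop step lowers the rank by one, and $N^k_{fw}\ge k/2$. For every $X_0\in\B$,
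\[
f(X_k)-f^*\le\frac{8\delta^2L}{4+N^k_{fw}}\qquad\text{whenever } N^k_{fw}\ge2 .
\]
If $X_0=0$, the bound also holds when $N^k_{fw}=1$.
\end{theorem}

\subsection{Arbitrary Starting Points}

By Theorem \ref{thm:drop} and \eqref{eq:classical}, the bound persists once it holds, and for $X_0=0$ it holds after the first step. The two lemmas below serve only to start the induction from an arbitrary $X_0$.

Lemma \ref{lem:polar} is a form of the Baillon--Haddad inequality \cite{baillon1977}, which was extended to open convex domains in \cite{perez2019}. We include a short proof, which subdivides a segment as in \cite{wachsmuth2022}.

\begin{lemma}
\label{lem:polar}
For $X,Y\in\B$ and $D\in\mathbb{R}^{m\times n}$,
\[
\langle\nabla f(Y)-\nabla f(X),D\rangle\le\frac L4\norm{Y-X+D}_F^2 .
\]
\end{lemma}

This inequality lets us compare a step toward $S$ with the same step toward $X^*$. On the nuclear norm ball, the comparison improves the constant $2$ in \eqref{eq:classical}.

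\begin{lemma}
\label{lem:step}
An FW step from any $X\in\B$ satisfies, for every $\gamma\in[0,1]$,
\[
h(X_+)\le(1-\gamma)h(X)+\tfrac74\,\delta^2L\gamma^2 .
\]
\end{lemma}

\subsection{The First Iteration}

Theorem \ref{thm:example} shows that the two values of $N^k_{fw}$ excluded in Theorem \ref{thm:main} cannot be restored. Here $E_{ij}$ denotes a matrix unit.

\begin{theorem}
\label{thm:example}
Let $m=n=2$, $\delta=1$, $X_0=-E_{11}$, and
\[
f(X)=\tfrac1{34}(4x_{11}-x_{22}+4)^2-2x_{11}-1.99\,x_{22}.
\]
Then $f$ is convex with $L=1$, and \eqref{eq:rate} fails at $k=0$ and $k=1$, where $N^k_{fw}=k$.
\end{theorem}

\section{Discussion}

The simplification lies in Theorem \ref{thm:drop}. Together with the classical induction, it gives everything that the original argument establishes about feasibility, rank and rate. Lemmas \ref{lem:polar} and \ref{lem:step} have no counterpart in \cite{cheung2017}; they close the gap between that argument and the stated constant.

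Slack in the classical FW bound was observed numerically in \cite{taylor2015}, for prescribed step sizes. We are not aware of an earlier statement of Lemma \ref{lem:step}. Its constant $7/4$ may not be optimal, but by Theorem \ref{thm:example} it cannot be lowered to $8/5$.

\section{Conclusions}

The interior and exterior rank-drop steps share one factorization, from which their rank and feasibility follow. This gives a proof of the RDFW convergence theorem that uses only basic properties of the SVD and the inequalities \eqref{eq:smooth}. The proof delivers the stated constant for exactly those values of $N^k_{fw}$ for which it is true in general.

\appendix
\section{Proofs}
\label{app}

\subsection{Proof of Theorem \ref{thm:drop}}

\begin{proof}
Put $a=\Sigma^{-1/2}s$, $b=\Sigma^{-1/2}t$ and $P=I-ab^\top/(b^\top a)$. Since $b^\top a=1/\alpha$, the definitions \eqref{def:Z} and \eqref{def:candidate} read
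\[
\tilde X=\frac{\delta}{\delta-\alpha}(X-Z),\qquad X-Z=U\Sigma^{1/2}P\,\Sigma^{1/2}V^\top .
\]
The matrix $P$ is a projection onto the hyperplane $b^\perp$, so $\tilde X$ has rank $r-1$. For feasibility we need $\norm{X-Z}_{NN}\le\delta-\alpha$. In the interior case,
\[
\norm{X-Z}_{NN}\le\norm{X}_{NN}+\alpha\le\delta-\alpha .
\]
If $s=t$, the projection is orthogonal. Then $\Sigma^{1/2}P\,\Sigma^{1/2}=\Sigma-\alpha ss^\top$ is positive semidefinite, and
\[
\norm{X-Z}_{NN}=\tr(\Sigma-\alpha ss^\top)=\norm{X}_{NN}-\alpha\le\delta-\alpha .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Theorem \ref{thm:drop} and the convexity of $\B$ give the feasibility and rank claims. Every rank-drop step directly follows an FW step, so $N^k_{fw}\ge k/2$. No step increases $h$, so it suffices to follow the FW steps. We measure $h$ in units of $\delta^2L$, taking $L>0$; the case $L=0$ follows by letting $L\downarrow0$.

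If $h(X)\le8/p$ with $p\ge2$, then \eqref{eq:classical} with $\gamma=2/p$ gives
\[
h(X_+)\le\frac{8(p-1)}{p^2}\le\frac8{p+1}.
\]
It remains to start this induction. If $X_0=0$, the first inequality of \eqref{eq:classical} with $\gamma=1$ gives $h\le\frac12<\frac85$ after one FW step. For arbitrary $X_0$, Lemma \ref{lem:step} with $\gamma=1$ gives $h\le\frac74$ after one FW step. With $\gamma=\frac12$, it then gives $h\le\frac78+\frac7{16}=\frac{21}{16}<\frac86$ after two.
\end{proof}

\subsection{Proof of Lemma \ref{lem:polar}}

\begin{proof}
By continuity we may take $X$ and $Y$ in the interior of $\B$. For a large integer $p$ and $0\le j\le p$, put
\[
Q_j=X+\tfrac jp(Y-X),\qquad \Delta_j=f(Q_j+D/p)-f(Q_j).
\]
All the points involved lie in $\B$. The pairs $\{Q_j,\,Q_{j+1}+D/p\}$ and $\{Q_{j+1},\,Q_j+D/p\}$ have the same midpoint. Expand $f$ about it, using the upper bound of \eqref{eq:smooth} for the first pair and the lower bound for the second. The linear terms cancel, leaving
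\[
\Delta_{j+1}-\Delta_j\le\frac{L}{4p^2}\norm{Y-X+D}_F^2 .
\]
Summing gives $p(\Delta_p-\Delta_0)\le\frac L4\norm{Y-X+D}_F^2$. Now let $p\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}

\begin{proof}
As before we may take $L>0$, and we rescale so that $\delta=L=1$. Put $G=\nabla f(X)$ and $\sigma=\norm{G}_{sp}=-\langle G,S\rangle$. If $h(X)\le\gamma$, the claim follows from $h(X_+)\le h(X)$. So assume
\[
\gamma<h(X)\le\langle G,X-X^*\rangle\le2\sigma .
\]

We first note that
\begin{equation}
\label{eq:spectral}
\norm{G+\lambda S}_{sp}\le\sigma\qquad\text{for }0\le\lambda\le2\sigma .
\end{equation}
Indeed, take a thin SVD $-S=\sum_i\mu_iu_iv_i^\top$. Since $\sum_i\mu_i\le1$ and $\sum_i\mu_i\,u_i^\top Gv_i=\sigma>0$, the $\mu_i$ sum to one and each $(u_i,v_i)$ is a leading singular pair of $G$. Subtracting $\lambda u_iv_i^\top$ from $G$ replaces one singular value $\sigma$ by $|\sigma-\lambda|\le\sigma$. Averaging over $i$ gives \eqref{eq:spectral}.

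For $\theta\in[0,1]$, put
\[
Y_\theta=(1-\gamma)X+\gamma\bigl((1-\theta)X^*+\theta S\bigr)\in\B,\qquad A_\theta=(1+\theta)S-\theta X^* .
\]
With $D=\gamma(S-X^*)$ we have $Y_\theta-X+D=\gamma(A_\theta-X)$, so Lemma \ref{lem:polar} gives
\[
f(Y_1)-f(Y_0)=\int_0^1\langle\nabla f(Y_\theta),D\rangle\,d\theta
\le\langle G,D\rangle+\frac{\gamma^2}4\int_0^1\norm{A_\theta-X}_F^2\,d\theta .
\]
The matrices $X$, $S$ and $X^*$ have Frobenius norm at most one. Hence
\begin{align*}
\norm{A_\theta-X}_F^2&\le\tfrac32\norm{A_\theta}_F^2+3\norm{X}_F^2\\
&\le\tfrac32\bigl((1+\theta)^2+\theta^2-2\theta(1+\theta)\langle S,X^*\rangle\bigr)+3,
\end{align*}
and the last expression integrates to $7-\frac52\langle S,X^*\rangle$. By \eqref{eq:spectral} with $\lambda=\frac58\gamma$,
\[
f(Y_1)-f(Y_0)\le\tfrac74\gamma^2-\gamma\Bigl(\sigma+\bigl\langle G+\tfrac58\gamma S,\,X^*\bigr\rangle\Bigr)\le\tfrac74\gamma^2 .
\]
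Finally, $h(X_+)\le h(Y_1)$ by the line search, and $h(Y_0)\le(1-\gamma)h(X)$ by convexity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}

\begin{proof}
The Hessian of $f$ has rank one, with nonzero eigenvalue $\frac2{34}(4^2+1^2)=1$. Since $f(X_0)=2$ and $f^*\le f(E_{22})=\frac9{34}-1.99<0$, we have $h(X_0)>\frac84$.

Next, $\nabla f(X_0)=-\operatorname{diag}(2,\,1.99)$, so $S=E_{11}$ is the unique solution of the linear subproblem. On $[-1,1]$, the derivative of $x\mapsto f(xE_{11})$ is $\frac{16}{17}(x+1)-2<0$. The line search therefore returns $X_1=E_{11}$, and
\[
h(X_1)\ge f(E_{11})-f(E_{22})=\frac{55}{34}-\frac1{100}>\frac85 .\qedhere
\]
\end{proof}

\end{document}
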